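# Crowdfunding with No Time to Spare: Worst-Case Guarantees under Logit Choice

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the all-or-nothing crowdfunding model of Aminian and Niazadeh, with multinomial logit donors, and make no assumption on market size or on the length of deadlines. A project may then need nearly all the attention it can attract, and both the known fluid benchmark and the known policy can be off by unbounded factors. We ask what the platform can still guarantee.

Let $G$ be the largest number of donations a project can need, and let $J$ be the number of project types. We give an age-indexed linear program, of pseudo-polynomial size, that upper-bounds every non-anticipating policy. Our policy earns an $\Omega(1/\Gamma)$ fraction of its value on every instance, where
$$\Gamma=\sqrt{G\cdot\min\{G,\log(3GJ)\}}.$$
Standard contention arguments lose a factor of order $G$. We improve on them by letting each project bank a few donations, which later replace those it loses to competitors.

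Against this program, the order $1/\Gamma$ is best possible when $J\ge G^{12}$. The exponent of $G$ is also essentially optimal for efficient algorithms. Approximating the optimal value within $G^{1/2-\varepsilon}$ is NP-hard when $J$ is polynomial in $G$. When $J$ is unrestricted, approximating it within $G^{1-\varepsilon}$ is hard for infinitely many constants $G$, unless NP $\subseteq$ BPP.

*Key words:* crowdfunding platforms; hard deadlines; assortment optimization; contention resolution; hardness of approximation

## 1. Introduction

On an all-or-nothing crowdfunding platform, a project is worth something only if it collects enough donations before its deadline. The platform influences this by choosing which projects each donor sees. Aminian and Niazadeh (2026), henceforth AN, model this problem for the education platform DonorsChoose. Their policy, Curate-Share, earns a $1-\tilde O(1/\kappa)$ fraction of a fluid benchmark when all arrival rates grow by a factor $\kappa$.

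In that limit, a project that the platform favors can be funded almost instantly. Large requests, and requests that appeal to few donors, are in a different position. Even if such a project is shown alone to every donor, it may barely reach its goal in time, and any project displayed next to it reduces its chances. We therefore ask:

- *What can the platform guarantee on every instance, including those in which projects have no time to spare?*
- *How does the answer depend on the number of donations that a project needs?*

### 1.1. Challenges

The fluid program of AN contains no deadlines, and its gap is unbounded outside large markets: let $\mu D\to0$ in their Proposition 2. Curate-Share can also be far from the optimal policy, because it never serves a type faster than its planned average rate. Suppose projects need one donation and arrive at rate $\lambda$, with deadline $D$ and $\lambda D\ll1$. The policy funds at most a fraction $\lambda D$ of them, however plentiful donors are.

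A benchmark that tracks age addresses the first problem, but it is hard to follow online. The usual approach scales the plan down by a factor $\gamma$, so that each planned donation is lost to a competitor with probability $O(\gamma)$. A project needs all of its $G$ donations, which suggests $\gamma\approx1/G$. The same linear dependence appears in the $1/(1+k)$ guarantee for network revenue management with $k$ resources per product (Ma et al., 2020). For $k$-set packing it cannot be improved by more than a logarithmic factor (Hazan et al., 2006). We show that in crowdfunding it can be improved to nearly $\sqrt G$, unless the number of project types is very large.

### 1.2. Contributions and Results

All results assume multinomial logit (MNL) choice and compare against non-anticipating policies.

(i) **A benchmark and a policy for every instance** (Sections 3–4). We refine the fluid program by age. Our policy, Script-Bank, funds every type at an $\Omega(1/\Gamma)$ fraction of its planned rate (Theorem 1). The factor does not depend on arrival rates, deadlines, values or attraction weights. If the plan funds a constant share of all requested value, a variant earns an $\Omega(1/\sqrt G)$ fraction of the plan's value, for every $J$ (Corollary 1).

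(ii) **Matching limits** (Section 4.6). For large $G$ and $J\ge G^{12}$, there are instances on which every policy earns $O(1/\Gamma)$ of the program (Theorem 2). Under standard complexity assumptions, no other efficient method improves the exponent $1/2$ for polynomial $J$, or the exponent $1$ for unrestricted $J$ (Theorem 3).

(iii) **Sponsor capital** (Section 5). A sponsor who pays at most a share $\eta$ of the money raised lets the platform earn $\eta/4$ of the donor-only program, for all $G$ and $J$.

### 1.3. Sketch of the techniques

Each admitted project follows a *script*, a simulation of its life without competitors. Real donations drive the script. When competition takes a donation away, the platform inserts a simulated one, which keeps the scripts independent. A real donation must stand in for each simulated one, so the project sets aside a small fraction of its donations in advance.

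Informally, the number of donations in a project's lifetime already fluctuates by about $\sqrt G$, so setting aside fewer than that barely changes the law of the script. This reasoning fails for scripts that run unusually far ahead of or behind their expected pace, and those scripts may carry most of the value. If the fraction set aside is about $1/\sqrt{G\log(3GJ)}$, they are rare enough to be given the whole display.

**Roadmap.** Section 2 states the model, Section 3 the benchmark, and Section 4 the policy and its limits. Section 5 treats sponsor capital, and Section 6 concludes. Further related work is in Section EC.1, and the proofs are in Section EC.2.

## 2. Model

**Projects and donors.** Projects of types $j=1,\dots,J$ and donors of types $i=1,\dots,I$ arrive as independent Poisson streams with rates $\lambda_j$ and $\mu_i$. The platform starts empty. A type-$j$ project starts at level $0$, and earns $w_j\ge0$ if it reaches the integer goal $G_j$ by age $D_j$.

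A donation at level $g$ is a fresh positive integer draw from $q_{j,g}$, capped at the goal. We write $\bar q_{j,g}(p)=\sum_{p'\ge p}q_{j,g}(p')$. Let $G\le\max_jG_j$ be the largest number of donations that any project can need.

**Choice.** A type-$i$ donor who is shown projects whose types form the set $A$ selects type $j\in A$ with probability
$$\varphi_i(j\mid A)=\frac{v_{ij}}{1+\sum_{j'\in A}v_{ij'}},$$
and gives to one displayed project of that type. This is the MNL model of AN's Remark 1, except that we allow zero weights. Put
$$a_{ij}=\frac{v_{ij}}{1+v_{ij}},\qquad r_{ij}=\mu_ia_{ij},\qquad r_j=\sum_ir_{ij}.$$
Thus $r_j$ is the donation rate of a project shown alone to everyone. Since $1+\sum_{j'\in A}v_{ij'}\le\prod_{j'\in A}(1+v_{ij'})$, for $j\in A$ we have
$$a_{ij}\Big(1-\sum_{j'\in A\setminus\{j\}}a_{ij'}\Big)\le\varphi_i(j\mid A)\le a_{ij}.\tag{1}$$

**Policies and objective.** A policy $\pi$ admits projects and chooses assortments, using only the past and its own randomness. Let $S_j^{\pi,T}$ be the expected number of type-$j$ projects funded by time $T$, divided by $T$. Define
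$$\mathrm{Val}(\pi)=\limsup_{T\to\infty}\sum_jw_jS_j^{\pi,T},\qquad \mathrm{OPT}=\sup_\pi\mathrm{Val}(\pi).$$
Logarithms are natural. The letters $c$ and $C$ denote positive absolute constants.

## 3. The age-indexed program

Divide the life of a type-$j$ project into $K_j=\lceil4G(G+r_jD_j)\rceil$ slots of length $h_j=D_j/K_j$. For each level $g<G_j$ and slot $s$, we use two kinds of variables. The variable $\Pi_j(g,s)$ is the rate of projects that are at level $g$ at some point in slot $s$. The variable $x_{ij}(g,s)$ is the rate at which they receive type-$i$ donations there. Write
$$x_j(g,s)=\sum_ix_{ij}(g,s),\qquad X_{ij}=\sum_{g,s}x_{ij}(g,s),\qquad \bar y_j=\sum_iX_{ij}.$$
With the conventions $\Pi_j(g,0)=\lambda_j\mathbf 1\{g=0\}$ and $x_j(g,0)=0$, the program is
$$\mathrm{OPT}_{\rm age}=\max\sum_jw_jS_j,\qquad S_j=\sum_{g,s}\bar q_{j,g}(G_j-g)\,x_j(g,s),$$
over nonnegative variables satisfying
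$$\Pi_j(g,s)=\Pi_j(g,s-1)-x_j(g,s-1)+\sum_{g'<g}q_{j,g'}(g-g')\,x_j(g',s),\tag{2}$$
$$x_{ij}(g,s)\le r_{ij}h_j\,\Pi_j(g,s),\tag{3}$$
$$X_{ij}\le v_{ij}\Big(\mu_i-\sum_{j'}X_{ij'}\Big).\tag{4}$$

Constraint (3) says that no project collects donations faster than it would alone. Constraint (4) describes the selection rates that MNL assortments can implement (Gallego et al., 2015). It implies
$$X_{ij}\le r_{ij},\qquad \sum_jX_{ij}\le\mu_i.\tag{5}$$
Summing over slots gives a feasible solution of AN's fluid program with the same value, so our benchmark is at least as tight as theirs. Its size is polynomial in $I$, $J$, the goals and $\max_jr_jD_j$.

**PROPOSITION 1 (The program bounds every policy).** $\mathrm{OPT}\le\mathrm{OPT}_{\rm age}$.

## 4. The online algorithm

Fix a feasible solution of the program. We turn it into a rule for one project in isolation, run many copies of this rule together, and then protect each copy against the donations it loses.

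### 4.1. Solo plans

A *solo plan* for type $j$ chooses display probabilities $y_i(t)\in[0,1]$ at each age $t\le D_j$. The project takes *steps* at rate $u(t)=\sum_ir_{ij}y_i(t)$, and each step raises its level by a draw from $q_{j,g}$. The vector $y(t)$ depends only on private coins and on the times and amounts of earlier steps. It is zero once the goal is reached, and $y_i=0$ whenever $r_{ij}=0$.

**LEMMA 1 (From the program to a solo plan).** *For every $j$ there is a solo plan that reaches the goal in time with probability at least $S_j/(2\lambda_j)$, and satisfies $\lambda_j\,\mathbb E\int_0^{D_j}r_{ij}y_i(t)\,dt\le X_{ij}$ for every $i$.*

### 4.2. Display

Admit type-$j$ projects by independent coin flips, at total rate $\lambda_j'$. Each admitted project runs a *script* until age $D_j$. A script is a solo plan with two additions.

- It receives *offers* from donor type $i$ at rate $r_{ij}y_i(t)$. It labels each offer as a step or a *spare*, and the solo plan ignores spares.
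- It may become *featured* at some age $\sigma$, and it then stays featured. We set $\sigma=\infty$ if this never happens.

Both decisions use only the script's own past and coins.

When a type-$i$ donor arrives, the *contenders* are the featured scripts if there are any, and all scripts otherwise. Each contender bids independently, with its current probability $y_i$. Among the bidders whose projects are still in play, the platform shows one of each type.

A real donation counts as an offer. By (1), real donations from type $i$ arrive at rate at most $r_{ij}y_i$. The platform makes up the difference with simulated offers, which we call *phantoms*.

The $m$th step of a script uses the amount of the project's $m$th real donation. If that donation has not occurred, the project *defaults*. A project is *in play* until it defaults or is funded. After that, its script continues on phantoms, with simulated amounts where needed. Consequently, if a script reaches the goal and its project never defaults, the project is funded in time.

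Define the loads
$$b_{ij}=\lambda_j'\,\mathbb E_j\!\int_0^{D_j}y_i(t)\,dt,\qquad b_i=\sum_ja_{ij}b_{ij},\qquad b^*=\sum_j\lambda_j'D_j\,\mathbb P_j[\sigma<\infty],$$
where $\mathbb E_j$ and $\mathbb P_j$ refer to a type-$j$ script.

**LEMMA 2 (Independent scripts).** *The scripts are independent and have their prescribed laws. Moreover, offers can be marked* unsafe *so that the following hold.*

*(a) Every phantom offer to a project in play is unsafe.*

*(b) Given a type-$j$ project's arrival time and entire script, each of its type-$i$ offers is unsafe with probability at most $b_{ij}+b_i+b^*$. For offers after age $\sigma$, the bound is $b^*$.*

### 4.3. Banking

Fix a parameter $L$ with $1\le L<G$, and set
$$\epsilon=\frac1{16\sqrt{GL}},\qquad \epsilon_m=\epsilon\Big(\frac G{m+L}\Big)^{1/4}\quad(m\ge1).$$
Let $N(t)$ count the steps up to age $t$, and define
$$B(t)=\int_0^t\epsilon_{N(s)+1}\,u(s)\,ds,\qquad W(t)=\sum_{m\le N(t)}\epsilon_m-B(t).$$
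The script becomes featured at the first age $\sigma$ at which $|W|\ge1$. Until then, while it awaits its $m$th step, it labels each offer a spare with probability $\epsilon_m$. After $\sigma$, every offer is a step.

The *step path* of a script consists of the solo plan's coins and the times and amounts of the steps. Let $P$ be its law under the plan of Lemma 1, and let $P'$ be its law with banking.

**LEMMA 3 (Banking barely changes the plan).** *We have $e^{-2}\le dP'/dP\le e^2$, and*
$$P[\sigma<\infty]\le2e^{-3L}\min\{1,\,2\bar y_j/\lambda_j\}.$$

**LEMMA 4 (The bank covers the losses).** *Let $p=10^{-4}\epsilon$. Suppose that, given the script, each offer is unsafe with probability at most $p$, and each offer after $\sigma$ with probability at most $p/G$. Then, given the step path, the project defaults with probability at most $1/2$.*

### 4.4. The policy, end to end

Let $L=\log(3GJ)$. If $L\ge G$, Script-Bank admits each project with probability $1/(4G)$ and runs Display with no spares and no featuring.

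If $L<G$, call type $j$ *thin* if $\bar y_jD_j\le2G$, and *thick* otherwise. At time zero, a fair coin selects one of two modes.

- **Thin mode.** Admit each thin project with probability $\gamma=10^{-4}\epsilon/(3e^2)$, and run Display with Banking.
- **Thick mode.** Serve only thick types, with at most one project of each type at a time. Show that project so that it receives donations at rate $\bar y_j$. Whenever it enters a level $g$, including level $0$, keep it with probability $\sum_sx_j(g,s)$ divided by the planned rate of entry to $g$.

Thick mode is essentially Curate-Share with every cap equal to one.

### 4.5. The guarantee

**THEOREM 1 (Per-type success rate).** *For every MNL instance and every feasible solution of (2)–(4), Script-Bank satisfies*
$$\liminf_{T\to\infty}S_j^{\pi,T}\ge\frac{c\,S_j}{\Gamma}\quad\text{for every }j,\qquad \Gamma=\sqrt{G\min\{G,\log(3GJ)\}}.$$
*In particular, an optimal solution gives $\mathrm{Val}(\pi)\ge c\,\mathrm{OPT}_{\rm age}/\Gamma$.*

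The guarantee holds type by type. If the solution meets AN's fairness floors $S_j\ge\beta_j\lambda_j$, the policy therefore meets them up to the same factor.

The dependence on $J$ disappears when the plan funds a substantial share of what is requested.

**COROLLARY 1.** *If $\mathrm{OPT}_{\rm age}\ge\rho\sum_j\lambda_jw_j$ for some $\rho\in(0,1]$, then a variant of Script-Bank earns at least $c\,\mathrm{OPT}_{\rm age}/\sqrt{G\log(3/\rho)}$.*

### 4.6. The upper bound

One construction gives both the gap and the hardness results. In it, the platform must display many new projects to find the few that draw a large first gift. Doing so slows down the promising projects that it has already found.

Take a sufficiently large integer $n$ and an integer $k$ with $\sqrt n\le k\le n/2$. Let $H$ be a bipartite graph with sides $\mathcal F$ and $\mathcal V$, no isolated vertices, and degrees at most $k$. Put
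$$\Lambda=n-k,\qquad\delta=n^{-5},\qquad Q=n^{10}\,3^{\lceil k^2/n\rceil},\qquad\mu=Q\Lambda/k.$$

- **Projects.** Each $f\in\mathcal F$ is a family of $Q$ project types. Every type has arrival rate $n/10$, deadline $1$, value $1$ and goal $G=2n+1$.
- **Payments.** The first gift is $n+1$ with probability $\delta$, and $1$ otherwise. All later gifts equal $1$.
- **Shared donors.** Each $i\in\mathcal V$ is a donor type with rate $\mu$. It has weight $1/Q$ on every type in an adjacent family.
- **Private donors.** A family $f$ of degree $d_f$ has its own donor type, with rate $\mu/k^2$ and weight $(k-d_f)k^2/Q$ on every type in $f$.

All other weights are zero, so $\sum_i\mu_iv_{ij}=\Lambda$ for every $j$. Define
$$T_d(x)=\mathbb P[\mathrm{Poisson}(x)\ge d],\qquad F=\delta T_n+(1-\delta)T_{2n},\qquad\theta=\mu F(\Lambda).$$

A matching $(f_1,i_1),(f_2,i_2),\dots$ is *induced* if $f_a\not\sim i_b$ for all $a\ne b$. It is *semi-induced* if, in some ordering, $f_a\not\sim i_b$ for all $a<b$. Let $\nu(H)$, $\mathrm{im}(H)$ and $\mathrm{sim}(H)$ be the largest sizes of a matching, an induced matching and a semi-induced matching.

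**PROPOSITION 2 (Value of the construction).** *On this instance,*
$$\mathrm{OPT}_{\rm age}\ge c\,\theta\,\nu(H),\qquad c\,\theta\,\mathrm{im}(H)\le\mathrm{OPT}\le C\,\theta\,\mathrm{sim}(H).$$

**THEOREM 2 (The factor is tight).** *For all sufficiently large $G$ and all $J\ge G^{12}$, some MNL instance with at most $J$ project types and goals at most $G$ has $\mathrm{OPT}\le C\,\mathrm{OPT}_{\rm age}/\Gamma$.*

**THEOREM 3 (Hardness).** *Fix $\varepsilon\in(0,1/2)$, and consider MNL instances in which all goals and all $r_jD_j$ are at most $G$.*

*(a) It is NP-hard to approximate $\mathrm{OPT}$ within $G^{1/2-\varepsilon}$, even when $G\le J\le G^{11}$.*

*(b) Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, there are infinitely many constants $G$ for which no polynomial-time algorithm approximates $\mathrm{OPT}$ within $G^{1-\varepsilon}$.*

On these instances the program has polynomial size. By Proposition 1 and Theorem 1, it approximates OPT within $O(\sqrt{G\log G})$ in case (a), and within $O(G)$ in case (b).

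## 5. Sponsor capital

AN also let the platform advance projects with sponsor money, which is charged only on success. Such money can replace the bank: the sponsor pays for each phantom step.

**PROPOSITION 3 (A constant factor with a sponsor).** *For every MNL instance and every $\eta\in(0,1]$, some policy with sponsor capital earns at least $(\eta/4)\,\mathrm{OPT}_{\rm age}$. Its expected sponsor outlay is at most $\eta$ times the expected total goal of the projects it funds.*

The benchmark here is the donor-only program, so the statement is one of resource augmentation.

## 6. Concluding remarks

With MNL donors and $J\ge G^{12}$, the worst-case share of the age-indexed benchmark that a platform can earn is $\Theta(1/\Gamma)$. Randomness in donor arrivals helps the platform, because it leaves room to set donations aside without changing a project's prospects by more than a constant factor.

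Our results concern growth rates. The constants are large and unoptimized, and we make no claim about performance on the DonorsChoose calibration. We leave open the exact gap for $J<G^{12}$, general choice models, and comparisons with policies that foresee arrivals.

## EC.1. Further related work

**Deadline-aware relaxations.** Tracking each job's state while imposing capacity only on average is the approach of Whittle (1988). Singh and Kumar (2016) and Tsanikidis and Ghaderi (2023) use age-indexed programs of this kind for packets with deadlines, and prove near-optimality when link capacities are large. Our program adapts this idea, and our guarantee needs no large capacity.

**Contention resolution.** Feng et al. (2024) and Aminian et al. (2026) round fluid assortment plans when each match earns its own reward. Scaling a plan down and simulating the events that cannot be realized are standard devices in that literature. Our scripts extend AN's virtual labels, which continue on simulated payments after a deadline. The new ingredients are banking and featuring.

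**Complementary rewards.** Emek et al. (2012) study all-or-nothing tasks whose elements arrive adversarially. Sun and Lin (2026) allow general increasing returns with an uncertain number of customers. For $m$ heterogeneous products they prove a tight ratio of $1/m$ against the hindsight optimum. Neither model has Poisson donors who choose from assortments.

**Hardness.** Chalermsook et al. (2013a,b) bound the value of pricing problems between induced and semi-induced matching numbers. Proposition 2 follows this pattern, and Theorem 3 uses their graph constructions.

## EC.2. Deferred proofs

### Proof of Proposition 1

Fix a policy, and follow the projects that arrive by time $T$ through their whole lives. A rejected or withdrawn project stays at its last level. Define $\Pi$ and $x$ as the corresponding expected counts divided by $T$.

A project is at level $g$ during slot $s$ if it begins the slot there or enters during the slot. Levels increase strictly and amounts are fresh draws, so (2) holds. By (1), a project receives type-$i$ donations at rate at most $r_{ij}$. It spends at most $h_j$ time units in any pair $(g,s)$, which gives (3).

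Every assortment satisfies $\varphi_i(j\mid A)\le v_{ij}\varphi_i(\varnothing\mid A)$, where $\varnothing$ denotes no donation. All counted donations occur by time $T+\max_jD_j$. Hence (4) holds with $\mu_i$ replaced by $\mu_i(1+\max_jD_j/T)$.

Finally, $S_j\ge S_j^{\pi,T}$. The variables are bounded, so along a sequence of horizons attaining $\mathrm{Val}(\pi)$ they have a limit point. It is feasible and has value at least $\mathrm{Val}(\pi)$. □

### Proof of Lemma 1

Drop the index $j$. In state $(g,s)$, put $p_i=x_i(g,s)/\Pi(g,s)$ and $p=\sum_ip_i$, reading $0/0$ as $0$. By (3), $p\le rh\le1/(4G)$.

Consider first an ideal chain started at $(0,1)$. With probability $p$ it takes a step and keeps its slot index. Otherwise it moves to $(g,s+1)$, and it ends after slot $K$. By (2) and induction, it visits $(g,s)$ with probability $\Pi(g,s)/\lambda$. It therefore reaches the goal with probability $S/\lambda$.

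The solo plan imitates each transition by a trial. It sets $y_i=p_i/(r_ih)\le1$ and waits for a step, for at most $D/(K+G)$ time units. A step occurs with probability
$$p'=1-e^{-pK/(K+G)}\in\Big[\Big(1-\frac1{2G}\Big)p,\ p\Big].$$
If no step occurs, the plan moves to $(g,s+1)$ with probability $(1-p)/(1-p')$, and otherwise stops. There are at most $K+G$ trials, so they end by age $D$.

A path has at most $G$ steps. Its probability is therefore between $(1-\frac1{2G})^G\ge\frac12$ times and $1$ times its ideal probability. This gives the success bound. A trial contributes $p'p_i/p\le p_i$ to $\mathbb E\int r_iy_i\,dt$, and summing over states gives the second bound. □

### Proof of Lemma 2

Consider a type-$j$ project $\ell$ and a donor type $i$. Let $\chi$ be the probability that such a donor, arriving in the current state, gives to $\ell$ given that $\ell$ bids. Set $\chi=0$ if $\ell$ is out of play or is not a contender. Real offers occur at rate $\mu_iy_i\chi$, and phantoms at rate $\mu_iy_i(a_{ij}-\chi)$.

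The platform need not compute $\chi$. It can run a clock of rate $r_{ij}y_i$ and, at each ring, sample the display with $\ell$ bidding. It issues a phantom with probability $1-\varphi/a_{ij}$, where $\varphi$ is the selection probability of $\ell$ in that display.

We now construct the system in the opposite order. Give every admitted project an independent script, including a full sequence of gift amounts. Give every offer an independent uniform mark $\omega\in[0,1]$. Process the offers in time order, and declare an offer real if $\omega\le\chi/a_{ij}$. In every state, real and phantom offers then have the rates above, and no amount is read before its first use. The two systems thus have the same law, which proves the first claim.

At an offer to $\ell$, let $\Psi$ be the number of other featured scripts. If $\ell$ is not featured, add to $\Psi$ the quantity
$$\sum_{\ell'\ne\ell}y_{\ell'i}\big(\mathbf 1\{j(\ell')=j\}+a_{i,j(\ell')}\big).$$
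The sum runs over all other current scripts, in play or not, and $j(\ell')$ is the type of $\ell'$.

If $\ell$ is in play, then $\chi/a_{ij}\ge1-\Psi$. This is trivial when another script is featured. Otherwise a featured $\ell$ is shown alone. An unfeatured $\ell$ is shown unless another project of its type bids, and then (1) applies.

Call the offer unsafe if $\omega>1-\Psi$. This gives (a). Given the arrival and script of $\ell$, the other scripts still form an independently marked Poisson process. Integrating over their arrival times bounds $\mathbb E\Psi$ by $b_{ij}+b_i+b^*$, and by $b^*$ after $\sigma$. This gives (b). □

### Proof of Lemma 3

The definitions give
$$\epsilon_m\le\epsilon\sqrt{G/L}=\frac1{16L},\qquad\sum_{m\le G}\epsilon_m^2\le2\epsilon^2G=\frac1{128L}.$$
Banking multiplies the rate of the $m$th step by $1-\epsilon_m$ until $\sigma$. With $t=\min\{\sigma,D_j\}$, the likelihood ratio is
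$$\frac{dP'}{dP}=e^{B(t)}\prod_{m\le N(t)}(1-\epsilon_m).$$
Its logarithm differs from $-W(t)$ by at most $\sum_{m\le G}\epsilon_m^2$. Since $|W(t)|\le1+\epsilon_1$, the first claim follows.

Let $\tau$ be the first age at which $N\ge1$ or $\int u\ge1$. Under $P$ we have $\mathbb EN(D_j)=\mathbb E\int u\le\bar y_j/\lambda_j$. Hence $P[\tau\le D_j]\le\min\{1,2\bar y_j/\lambda_j\}$. Up to age $\tau$ we have $|W|\le\epsilon_1$, so featuring requires $W$ to move by at least $1/2$ after $\tau$.

For $\vartheta=\pm8L$, the process
$$Z(t)=e^{-\vartheta B(t)}\prod_{m\le N(t)}(1+\vartheta\epsilon_m)$$
is a positive $P$-martingale. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,
$$\log\frac{Z(t)}{Z(\tau)}\ge\vartheta\,\big(W(t)-W(\tau)\big)-\frac L2.$$
Featuring thus forces $Z(t)/Z(\tau)\ge e^{3L}$ for one of the two signs. By Doob's maximal inequality, this has conditional probability at most $2e^{-3L}$. □

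### Proof of Lemma 4

Condition on the step path, and let $m^*\le G$ be the number of steps at ages up to $\sigma$. For $m\le m^*$, let $A_m$ be the number of spares before step $m$. Let $U_m$ be the number of unsafe offers up to and including step $m$. Put $s_m=\epsilon_1+\dots+\epsilon_m$.

Spares do not affect the step path, so they form a Poisson process with mean function $B$ on $[0,\sigma]$. On this interval $|W|\le2$. Hence $A_m$ is Poisson with mean within $2$ of $s_m$, and
$$\mathbb EU_m\le p\,(m+s_m+2)\le4pm.$$
A project in play has received at least $m+A_m-U_m$ real donations by step $m$. A default at a step $m\le m^*$ therefore requires $U_m>A_m$. A later default requires an unsafe step after $\sigma$.

Let $m_a=2^a\lceil640/\epsilon\rceil$ for $a\ge0$, and note that $m_a\ge L$. Whenever $m_a\le m^*$,
$$s_{m_a}\ge m_a\epsilon_{m_a}\ge m_a\epsilon\Big(\frac G{2m_a}\Big)^{1/4}\ge320\cdot2^a.$$
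Both $A_m$ and $U_m$ are nondecreasing, so a default implies one of four events.

1. $U_{\min\{m_0,m^*\}}\ge1$. This has probability at most $4pm_0\le2564\,p/\epsilon$.
2. $A_{m_a}<s_{m_a}/2$ for some $m_a\le m^*$. Chebyshev's inequality bounds each term by $20/s_{m_a}$, and the sum is at most $1/8$.
3. $U_{\min\{2m_a,m^*\}}>s_{m_a}/2$ for some $m_a\le m^*$. Markov's inequality bounds each term by $16(p/\epsilon)(2m_a/G)^{1/4}$. This geometric sum is at most $120\,p/\epsilon$.
4. Some step after $\sigma$ is unsafe. This has probability at most $p$.

With $p=10^{-4}\epsilon$, the total is below $1/2$. □

### Proof of Theorem 1

*The case $L\ge G$.* Lemma 1 and (5) give $b_{ij},b_i\le1/(4G)$, and $b^*=0$. By Lemma 2, given its script, a project has an unsafe step with probability at most $1/2$. Type $j$ is therefore funded at rate at least $S_j/(16G)$.

*Thin mode.* Lemmas 1 and 3, together with (5), give $b_{ij},b_i\le e^2\gamma$. They also give
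$$b^*\le4e^2\gamma\,e^{-3L}\sum_{j\text{ thin}}\bar y_jD_j\le\frac{8e^2\gamma\,GJ}{(3GJ)^3}\le\frac{e^2\gamma}G.$$
By Lemma 2, the hypothesis of Lemma 4 holds with $p=3e^2\gamma$. A script reaches the goal with probability at least $e^{-2}S_j/(2\lambda_j)$. Each thin type is thus funded at rate at least $\gamma e^{-2}S_j/4$, and $\gamma$ is a constant multiple of $1/\Gamma$.

*Thick mode.* By (4), the rates $\bar y_j$ can be delivered simultaneously to any subset of the types (Gallego et al., 2015; AN, Lemma 4). Ignore the deadline for a moment. Summing (2) over slots and using induction on $g$, an admitted project receives a donation at level $g$ with probability $\sum_sx_j(g,s)/\lambda_j$. It therefore reaches the goal with probability $S_j/\lambda_j$, and it uses $\bar y_j/\lambda_j$ donations on average.

Its mean holding time is then at most $1/\lambda_j$. By the renewal theorem, projects are admitted at rate at least $\lambda_j/2$. Given its sequence of levels, a project's completion time has mean at most $G/\bar y_j<D_j/2$. It thus meets the deadline with probability at least $1/2$, and each thick type is funded at rate at least $S_j/4$.

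Each mode is selected with probability $1/2$, which completes the proof. □

### Proof of Corollary 1

Take $L=\log(3/\rho)$. If $L\ge G$, use the first case above, whose proof does not involve $J$.

Otherwise run thin mode on all types, but stop a script at $\sigma$ instead of featuring it. Then $b^*=0$, so Lemma 4 applies. Under $P$, a script reaches the goal without being stopped with probability at least $S_j/(2\lambda_j)-2e^{-3L}$. The policy therefore earns at least
$$\frac{\gamma e^{-2}}2\Big(\frac12\mathrm{OPT}_{\rm age}-\frac{2\rho}{27}\sum_j\lambda_jw_j\Big)\ge\frac{\gamma e^{-2}}8\,\mathrm{OPT}_{\rm age}.\qquad\square$$

### Proof of Proposition 2

**Step 1: Poisson estimates.** For $Y\sim\mathrm{Poisson}(x)$ and $0<x<d$,
$$\frac{xT_d'(x)}{T_d(x)}=\mathbb E[Y-x\mid Y\ge d]\in\Big[d-x,\ d-x+\frac x{d-x}\Big].$$
The upper bound holds because successive probabilities beyond $d$ have ratio at most $x/d$.

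The lower bound gives $xF'(x)\ge kF(x)$ for $x\le\Lambda$. Hence
$$F\big((1-\xi)\Lambda\big)\le e^{-k\xi}F(\Lambda)\qquad(0\le\xi\le1).\tag{6}$$
For $d=n$ and $(1-2/k)\Lambda\le x\le\Lambda$, the upper bound is at most $k+3n/k\le4k$. Hence
$$T_n\big((1-2/k)\Lambda\big)\ge e^{-16}\,T_n(\Lambda).\tag{7}$$
Comparing the two series term by term gives
$$T_{2n}(\Lambda)\le T_n(\Lambda)\prod_{s=1}^n\frac n{n+s}\le(2/3)^{n/2}\,T_n(\Lambda).$$
Stirling's formula gives $T_n(\Lambda)\ge e^{-\Lambda}\Lambda^n/n!\ge e^{-k^2/n}/n$. Since $\mu\ge Q$, for large $n$ we obtain
$$F(\Lambda)\le2\delta\,T_n(\Lambda),\qquad\theta\ge n^4.\tag{8}$$

**Step 2: a plan for any matching.** Fix a matching $\mathcal M$ of $H$, and ignore unmatched families. A project in a family $f$ with partner $i_f$ uses a solo plan with two phases.

- In the first phase, it is displayed only to $i_f$, until its first step or age $1/n$.
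- If a step occurs and its gift is large, the project is then displayed to every donor type other than $i_f$ that has positive weight on it. Otherwise it stops.

Let $r=\mu/(Q+1)\le n/k$. A first step occurs with probability between $r/(2n)$ and $r/n$. Scripts therefore enter the second phase at rate at most $n^{-4}/k$ per type, and at least $\delta\mu/40$ per family.

All weights are at most $k^3/Q\le1/n$. The second phase thus has step rate at least $\Lambda(1-1/k)(1-1/n)$, and at least $1-1/n$ time units are available for it. The product is at least $(1-2/k)\Lambda$. By (7) and (8), the scripts of each matched family reach the goal at rate at least $c\theta$.

Now admit all projects of matched families, and compute the loads. First phases contribute at most $1/10$ to each of $b_{ij}$ and $b_i$, and only at matched donor types. Second phases contribute at most $n^{-4}/k$ to $b_{ij}$. Since $\sum_ja_{ij}\le k^3$ for every donor type, they contribute at most $n^{-2}$ to $b_i$.

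The flows of these solo plans satisfy (2) and (3), as in the proof of Proposition 1. They also satisfy (4), because $b_{ij}+b_i\le1$ gives
$$X_{ij}=r_{ij}b_{ij}\le v_{ij}\mu_i(1-b_i).$$
This proves $\mathrm{OPT}_{\rm age}\ge c\theta|\mathcal M|$.

If $\mathcal M$ is induced, second phases use only unmatched donor types. Run Display with no spares and no featuring. By Lemma 2, given its script, a project has an unsafe step with probability at most $1/5+2(n+1)n^{-2}\le1/2$. Hence $\mathrm{OPT}\ge c\theta\,\mathrm{im}(H)$.

**Step 3: a necessary condition for funding.** Fix any policy. Let $e_i(t)$ be the probability, given the past, that a type-$i$ donor arriving at time $t$ donates. Since $\varphi_i(j\mid A)\le v_{ij}\varphi_i(\varnothing\mid A)$, a project in family $f$ receives donations with intensity at most
$$\Lambda\Big(1-\frac1k\sum_{i\in\mathcal V:\,i\sim f}e_i(t)\Big).\tag{9}$$

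We use the random time-change representation. After its first donation, a project's donations are the points of its own unit-rate Poisson process, run at the project's intensity. Let $\Xi$ be the integrated intensity that it needs to reach the goal. Then $\Xi$ has distribution function $F$, independently of everything before the first donation. For the analysis, reveal this Poisson process at the first donation. Doing so does not change the intensities of first donations.

A project with $\Xi>\Lambda$ cannot be funded. Give any other project the *rank* $a=\lfloor k(1-\Xi/\Lambda)\rfloor$. By (6), rank $a$ has probability at most $e^{-a}F(\Lambda)$.

Fix an integer $z\ge0$, and put $Y_i(t)=\int_t^{z+1}e_i(s)\,ds$ for $t\in[z,z+1]$. Suppose that a rank-$a$ project of family $f$ receives its first donation at $t\in(z,z+1]$ and is eventually funded. Integrating (9) over $[t,t+1]$ gives $\Xi\le\Lambda\big(1-\frac1k\sum_{i\sim f}Y_i(t)\big)$. Therefore
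$$\sum_{i\sim f}Y_i(t)\le a+1.\tag{10}$$

**Step 4: extracting a semi-induced matching.** Fix $a$ and a sample path. For $i\in\mathcal V$, let $t_i$ be the earliest time in $[z,z+1]$ at which some neighbor of $i$ satisfies (10). Call that neighbor $f_i$, and put $\xi_i=Y_i(t_i)\le1$.

Order $\mathcal V$ by $t_i$, breaking ties arbitrarily. The functions $Y_i$ are nonincreasing. Hence the values $\xi_{i'}$ of the neighbors $i'$ of $f_i$ that come after $i$ sum to at most $a+1$.

Sample each $i$ independently with probability $\xi_i/(2a+2)$. Keep a sampled $i$ if no later neighbor of $f_i$ was sampled, which happens with probability at least $1/2$. The kept edges $(f_i,i)$ form a semi-induced matching. Taking expectations over the sampling gives
$$\sum_{i\in\mathcal V}\xi_i\le4(a+1)\,\mathrm{sim}(H).\tag{11}$$

**Step 5: counting.** For $i\in\mathcal V$, count the first donations in $(z,z+1]$ that come from type $i$ and produce rank $a$. This process has intensity at most $\theta e^{-a}e_i(t)$. Let $M_{i,a}$ be its compensated martingale. Doob's $L^2$ inequality gives $\mathbb E\sup|M_{i,a}|\le2\sqrt{\theta e^{-a}}$.

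By (10), only the points at times $t\ge t_i$ can lead to funding. On every sample path, there are at most $\theta e^{-a}\xi_i+2\sup|M_{i,a}|$ such points. First donations from private donors produce, in expectation, at most $\theta/k^2$ fundable projects per family.

By (11), the expected number of funded projects whose first donation lies in $(z,z+1]$ is therefore at most
$$\sum_{a\ge0}\Big(4(a+1)e^{-a}\,\theta\,\mathrm{sim}(H)+4|\mathcal V|\sqrt\theta\,e^{-a/2}\Big)+\frac{|\mathcal F|\,\theta}{k^2}.$$
A greedy construction of an induced matching removes at most $2k^2$ edges for each edge it chooses. Hence $|\mathcal F|,|\mathcal V|\le|E(H)|\le2k^2\,\mathrm{sim}(H)$. Also $k^2\le\sqrt\theta$ by (8). The displayed bound is thus at most $C\theta\,\mathrm{sim}(H)$, for every $z$. □

### Proof of Theorem 2

Take
$$n=\Big\lfloor\frac{G-1}2\Big\rfloor,\qquad k=\Big\lfloor\min\Big\{\frac n2,\sqrt{\frac{n\log J}{14}}\Big\}\Big\rfloor,\qquad H=K_{k,k}.$$
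For large $G$ we have $k\ge\sqrt n$ and $k\ge c\Gamma$. The number of types is
$$kQ\le G^{11}\,3^{k^2/n}\le G^{11}J^{1/12}\le J.$$
Since $\nu(H)=k$ and $\mathrm{sim}(H)=1$, Proposition 2 gives the claim. □

### Proof of Theorem 3

In both parts, the instance and a constant-factor estimate of $\theta$ are computable in polynomial time. Also $r_jD_j\le\Lambda\le G$.

(a) For every $\varepsilon'>0$, it is NP-hard to approximate the independence number $\alpha$ of an $N$-vertex graph $H_0$ within $N^{1-\varepsilon'}$ (Zuckerman, 2007). We apply the product construction of Chalermsook et al. (2013a), and include its short analysis.

Fix an integer $t\ge1/\varepsilon$. Both sides of $H$ are copies of $V(H_0)^t$. Join $f$ to $i$ if $f=i$, or if $f_si_s\in E(H_0)$ for some coordinate $s$. If $U$ is independent in $H_0$, the edges $(f,f)$ with $f\in U^t$ form an induced matching.

Conversely, consider a semi-induced matching. Its edges of the form $(f,f)$ project to an independent set in each coordinate, so there are at most $\alpha^t$ of them. Label every other edge $(f,i)$ by a pair $(s,f_s)$ with $f_si_s\in E(H_0)$. Two edges with the same label would violate the semi-induced condition. Hence
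$$\alpha^t\le\mathrm{im}(H)\le\mathrm{sim}(H)\le\alpha^t+tN.$$

Take $k=N^t$ and $n=k^2$. Then $G=2N^{2t}+1$ and $G\le J\le G^{11}$. By Proposition 2, a $G^{1/2-\varepsilon}$-approximation of OPT approximates $\alpha^t$ within $O(tN\cdot N^{t(1-2\varepsilon)})$. It therefore approximates $\alpha$ within $O(N^{1-\varepsilon})$, which is NP-hard.

(b) We use Theorem 5.1 of Chalermsook et al. (2013b, arXiv version). For every $\varepsilon'>0$ and arbitrarily large constants $\Delta$, it gives a randomized polynomial-time reduction from SAT to bipartite graphs $H$ of degree at most $\Delta$, with the following properties:

- Satisfiable formulas yield $\mathrm{im}(H)\ge|V(H)|/\Delta^{\varepsilon'}$.
- Unsatisfiable formulas yield $\mathrm{sim}(H)\le|V(H)|/\Delta^{1-\varepsilon'}$.

Delete isolated vertices, and take $k=\Delta$ and $n=2\Delta$, so that $G=4\Delta+1$. By Proposition 2, the values of OPT in the two cases differ by a factor of at least $c\Delta^{1-2\varepsilon'}$. For $\varepsilon'=\varepsilon/3$ and large $\Delta$, this exceeds $G^{1-\varepsilon}$. □

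### Proof of Proposition 3

Admit each project with probability $\eta/2$. Run Display on the plans of Lemma 1 for an optimal solution, with no spares and no featuring. At every phantom step, the sponsor pays a fresh draw from $q_{j,g}$, capped at the goal.

Each project's level then equals its script's level. Type $j$ is thus funded at rate at least $\eta S_j/4$. The proof of Lemma 2 applies unchanged, and (5) gives $b_{ij}+b_i\le\eta$. Given a script, including its amounts, each step is therefore paid by the sponsor with probability at most $\eta$. Summing over the steps of successful scripts gives the bound on the outlay. □
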